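\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\cO{\mathcal{O}}
\def\eps{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Linear quadratic turnpike for conservative systems started at an equilibrium: logarithmic second term of the value function and intermediate turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a linear quadratic (LQ) optimal control problem with a skew-adjoint and boundedly invertible generator, a bounded control operator, a coercive cost and a free final state. The initial state is an equilibrium, and neither controllability nor stabilizability is assumed. We prove that the second term of the value function, for a large horizon $T$, is always $\mathrm{O}(\log T)$, and we compute it up to $\mathrm{O}(1)$ for scalar controls. It has a finite limit for all control operators and all data if and only if the spectrum satisfies the Beurling--Carleson condition. We then consider the Klein--Gordon equation in the whole space or in an exterior domain, and the wave equation in a straight waveguide. The control acts on a bounded region that encloses no hole and, in the waveguide, has product form. We determine the coefficient of $\log T$, which is generically positive. On the time scale $\log T$, the optimal trajectory converges in $L^2$ to a succession of intermediate turnpikes. It leaves the $j$th one at time $\log T/(\pi m_j)$, where $m_j$ is the $j$th cutoff frequency.
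\end{abstract}

\section{Introduction and formulation of the problem}

\subsection{Setting}

Let $X\neq\{0\}$ and $U$ be real Hilbert spaces, complexified whenever spectra or Laplace transforms are used. Given $T>0$, $y_0,y_d\in X$ and $u_d\in U$, we consider the control system
\begin{equation}\label{syst}
\dot y(t)=Ay(t)+Bu(t)
\end{equation}
with $y(0)=y_0$ and $y(T)$ free, and the cost
\begin{equation}\label{cost}
C_T(u)=\frac12\int_0^T\left(\Vert y(t)-y_d\Vert_Q^2+\Vert u(t)-u_d\Vert_R^2\right)dt .
\end{equation}
The operator $B:U\to X$ is bounded. The weights $Q$ and $R$ are bounded, selfadjoint and coercive, and $\Vert y\Vert_Q^2=\langle Qy,y\rangle_X$, $\Vert u\Vert_R^2=\langle Ru,u\rangle_U$. We equip $Z=X\times U$ with the Hilbert norm $\Vert(y,u)\Vert^2=\Vert y\Vert_Q^2+\Vert u\Vert_R^2$. The running cost of a pair $\xi=(y,u)$ is then
$$
\ell(\xi)=\tfrac12\Vert\xi-\xi_d\Vert^2,\qquad \xi_d=(y_d,u_d).
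$$
A \emph{trajectory} is a pair made of a mild solution of \eqref{syst} and of its locally square integrable control. The \emph{equilibria} form the closed subspace
$$
\E=\{(y,u)\in D(A)\times U\ \mid\ Ay+Bu=0\}
$$
of $Z$. Two assumptions are in force throughout the paper.

\begin{enumerate}[label=$\bf(H_{\arabic*})$]
\item\label{H1} The operator $A$ is skew-adjoint and boundedly invertible.
\item\label{H2} There exists $u_0\in U$ such that $\xi_0=(y_0,u_0)\in\E$.
\end{enumerate}
For example, \ref{H2} holds when $y_0=0$. Nothing else is required of the pair $(A,B)$.

The cost being strictly convex and coercive, there is a unique optimal trajectory $\xi_T(\cdot)=(y_T(\cdot),u_T(\cdot))$. We are interested in the behavior, as $T\to+\infty$, of the \emph{value function}
$$
V_T(y_0)=\min\{C_T(u)\ \mid\ y(0)=y_0\}.
$$

\subsection{Turnpike and known expansions}

\subsubsection{Static optimal control problem}
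The \emph{turnpike} $\bar\xi=(\bar y,\bar u)$ is the orthogonal projection of $\xi_d$ onto $\E$. Setting $\bar V=\ell(\bar\xi)$, we have
\begin{equation}\label{pyth}
\ell(\xi)=\bar V+\tfrac12\Vert\xi-\bar\xi\Vert^2\qquad\forall\xi\in\E .
\end{equation}
Since $A$ is invertible, the orthogonality of $\bar\xi-\xi_d$ to $\E$ means that there is $\bar\lambda\in D(A^*)$ such that
\begin{equation}\label{KKT}
Q(\bar y-y_d)=A^*\bar\lambda,\qquad R(\bar u-u_d)=B^*\bar\lambda .
\end{equation}

\subsubsection{Controllable or stabilizable systems}
For exponentially stabilizable and detectable LQ problems, the optimal trajectory is exponentially close to $\bar\xi$ away from $t=0$ and $t=T$ (see \cite{PZ,TZZ}). The second term of the value function is then expected to be a constant:
\begin{equation}\label{classical}
V_T(y_0)=T\bar V+S_f(y_0)-\langle\bar\lambda,y_0-\bar y\rangle_X+\mu+\mathrm{o}(1).
\end{equation}
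Here $\mu=\lim_{T\to+\infty}(V_T(\bar y)-T\bar V)$, and $S_f(y_0)$ is the infimum of $\frac12\int_0^{+\infty}\Vert\xi(t)-\bar\xi\Vert^2dt$ over the trajectories starting at $y_0$.

This expansion is due to Esteve, Kouhkouh, Pighin and Zuazua \cite{EKPZ} in finite dimension. A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} prove it, with an exponentially small remainder, for stabilizable and detectable analytic semigroups. They also establish its counterpart with a fixed final state for exactly controllable groups. In both cases, $S_f(y_0)$ is the price of reaching the turnpike, and it is finite because \emph{every} state can be stabilized.

\subsubsection{Weaker assumptions}
Stabilizability is necessary for turnpike estimates that are uniform in the initial state (see \cite{GL}). In finite dimension, the initial states for which an exponential turnpike survives without it are described in \cite{SY}. For hyperbolic systems with discrete spectrum, time-averaged turnpike properties follow from weak observability inequalities (see \cite{HZ,PZ}).

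The closest result to ours is that of Zuyev and Tr\'elat \cite{ZT}. They consider oscillators with uniformly separated frequencies, all excited by one scalar control. Besides a pointwise polynomial turnpike estimate, valid under a further summability condition, they bound $\int_0^T\Vert\xi_T-\bar\xi\Vert^2dt$ for initial states in a smaller space. That space contains the steady states, and the system is exactly controllable in it.

\subsection{The question}
The turnpike is a very particular state, namely $\bar y=-A^{-1}B\bar u$. One may therefore hope to reach it from another equilibrium even when most states are out of reach. This leads to the following question.

\begin{center}
\emph{What is the second term of $V_T(y_0)$ when no controllability at all is available?}
\end{center}

The answer depends on the size of the spectrum of $A$. For a thin spectrum, \eqref{classical} holds whatever $B$ may be. For waves in unbounded domains, the second term is generically a positive multiple of $\log T$, and the initial transient arc splits into several long stationary arcs. To our knowledge, neither fact has been observed before.

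\section{Second term of the value function. Main results}

\subsection{A preliminary comment}\label{sec_comment}

The following heuristic explains the logarithm. In a conservative system, any energy that escapes from the control is paid for until time $T$. The control should thus be switched from $u_0$ to $\bar u$ through a causal filter that attenuates the radiating frequencies by a factor $T^{-1/2}$. Such a filter delays low frequencies by a time proportional to the logarithm of the attenuation, and the turnpike is not used during that time.

The link between attenuation and delay is Bode's gain-phase relation \cite{Bode}. It underlies the formulas of Chen, Hara and Chen \cite{CHC}, which express the best infinite-horizon step tracking cost of a finite-dimensional plant through a logarithmic integral of its gain. Our Lemma \ref{lem_szego} is a discounted version of that computation, which is itself a form of Szeg\H{o}'s extremal problem (see \cite{Garnett}). We also borrow the classical idea that a source is nonradiating when its Fourier transform vanishes on the characteristic set (see \cite{DW}).

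\subsection{General conservative systems}

We set
$$
\Sigma=\{\omega\in\R\ \mid\ i\omega\in\sigma(A)\},\qquad m=\dist(0,\Sigma)>0,\qquad \kappa(J)=\frac1{2\pi}\int_J\frac{d\omega}{\omega^2}
$$
for any measurable set $J\subset\R$. Let $b=B(u_0-\bar u)$. We denote by $\nu$ the spectral measure of $b$ for the selfadjoint operator $-iA$, and by $\Sigma_b$ the set where the density of the absolutely continuous part of $\nu$ is positive. We define the \emph{delay}
\begin{equation}\label{deftau}
\tau(T)=\frac1{2\pi}\int_{|\omega|\geq m/2}\log\Big(1+\big\Vert(\tfrac1T+i\omega-A)^{-1}b\big\Vert_X^2\Big)\frac{d\omega}{\omega^2}.
\end{equation}

\begin{theorem}\label{thm1}
Under \ref{H1} and \ref{H2}, there exists $C>0$ such that, for $T$ large enough,
\begin{equation}\label{bounds}
T\bar V-C\leq V_T(y_0)\leq T\bar V+\big(\ell(\xi_0)-\bar V\big)\,\tau(T)+C .
\end{equation}
If $\dim U=1$, then
\begin{equation}\label{scalar}
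V_T(y_0)=T\bar V+\big(\ell(\xi_0)-\bar V\big)\,\tau(T)+\mathrm{O}(1).
\end{equation}
In all cases,
\begin{equation}\label{limtau}
\kappa(\Sigma_b)\leq\liminf_{T\to+\infty}\frac{\tau(T)}{\log T}\leq\limsup_{T\to+\infty}\frac{\tau(T)}{\log T}\leq\kappa(\Sigma)\leq\frac1{\pi m}.
\end{equation}
\end{theorem}

Up to $\mathrm{O}(1)$, \eqref{scalar} is the cost of waiting at $\xi_0$ during the time $\tau(T)$ and of staying at $\bar\xi$ afterwards.

The constant $1/(\pi m)$ is attained. Consider the Klein--Gordon equation of mass $m$ on $\R^d$ with source $u(t)\beta(x)$, where $\beta\in L^2(\R^d)\setminus\{0\}$ has compact support, and take $\xi_0\neq\bar\xi$. The Fourier transform of $\beta$ is analytic, so $\Sigma_b=\{|\omega|\geq m\}$ up to a null set.

The next result characterizes the generators for which the expansion \eqref{classical} needs no assumption on $B$. It involves the Beurling--Carleson condition on the line (see \cite{Carleson}):
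\begin{equation}\label{BC}
\int_\R\log^+\Big(\frac1{\dist(\omega,\Sigma)}\Big)\frac{d\omega}{1+\omega^2}<+\infty .
\end{equation}

\begin{theorem}\label{thm2}
Let $A$ satisfy \ref{H1}.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{BC} holds then, for every bounded $B$, all $Q,R,\xi_d$ and every $\xi_0\in\E$, the quantities $S_f(y_0)$ and $\mu$ are finite and \eqref{classical} holds.
\item If \eqref{BC} fails, there exists $B$, with $U=\R$, such that $V_T(y_0)-T\bar V\to+\infty$ for all $Q,R,\xi_d$ and every $\xi_0\in\E\setminus\{\bar\xi\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{BC} holds as soon as $N(r)=\#(\Sigma\cap[-r,r])$ grows at most polynomially. Indeed, for $\delta\leq1$, the subset of $[n,n+1]$ where $\dist(\cdot,\Sigma)<\delta$ has measure at most $2\delta N(n+2)$. The integral of the logarithm over $[n,n+1]$ is thus at most $1+\log^+(2N(n+2))$.

By Weyl's bound, (i) therefore applies to the Dirichlet wave and Schr\"odinger equations on any bounded open set, with any bounded control operator. No geometric condition, separation of the frequencies or unique continuation is needed.
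\end{remark}

\subsection{Waves in unbounded domains. Intermediate static problems}\label{sec_waves}

With distributed controls, the upper bound in \eqref{bounds} need not be attained, because some directions of $\E$ can be travelled faster than others. We now describe this for two models.

Let $\Omega\subset\R^d$, $d\geq1$, be a connected open set with compact, possibly empty, complement. Let $\cO\subset\Omega$ be a nonempty bounded open set with Lebesgue-negligible boundary. We assume that $\cO$ encloses no hole:

\begin{enumerate}[label=$\bf(H_3)$]
\item\label{H3} Every connected component of $\Omega\setminus\overline\cO$ is unbounded.
\end{enumerate}

The first model is the Klein--Gordon equation of mass $m_1>0$,
\begin{equation}\label{KG}
\partial_t^2w-\Delta w+m_1^2w=\mathbf 1_{\cO}u\qquad\text{in }\Omega .
\end{equation}
The second one is the wave equation in a waveguide,
\begin{equation}\label{WG}
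\partial_t^2w-\Delta w=\mathbf 1_{\cO\times\cO'}u\qquad\text{in }\Omega\times\Omega' .
\end{equation}
Here the cross-section $\Omega'\subset\R^{d'}$ is a bounded connected open set, and $\cO'\subset\Omega'$ is a nonempty open set with negligible boundary.

Both equations carry Dirichlet conditions. The state is $y=(w,\partial_tw)$, in $X=H^1_0\times L^2$ endowed with the energy norm, and we call $w$ the \emph{displacement}. The space $U$ is the $L^2$ space of the control region, and controls are extended by zero. Then \ref{H1} holds. The weights $Q$ and $R$ remain arbitrary.

For \eqref{WG}, let $(\phi_j)_{j\geq1}$ be an orthonormal basis of Dirichlet eigenfunctions of $\Omega'$, with eigenvalues $m_j^2$. The numbers $0<m_1\leq m_2\leq\cdots$ are the \emph{cutoff frequencies}. The \emph{modes} $w_j=\int_{\Omega'}w\phi_j$ and $u_j=\int_{\Omega'}u\phi_j$ satisfy
$$
\partial_t^2w_j-\Delta w_j+m_j^2w_j=u_j\quad\text{in }\Omega,\qquad u_j=0\quad\text{outside }\cO .
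$$
We view \eqref{KG} as the case of a single mode: $w_1=w$, while $w_j=0$ and $m_j=+\infty$ for $j\geq2$.

Let $\E_j$ be the closed subspace of the equilibria whose modes $w_1,\dots,w_j$ vanish almost everywhere outside $\cO$. Thus $\E=\E_0\supset\E_1\supset\E_2\supset\cdots$. The \emph{$j$th intermediate static problem} is
\begin{equation}\label{staticj}
\bar V_j=\min\{\ell(\xi)\ \mid\ \xi\in\xi_0+\E_j\}.
\end{equation}
In this problem, the first $j$ modes are frozen at their initial values outside $\cO$. We denote its unique solution by $\bar\xi_j$. We have $\bar\xi_0=\bar\xi$ and $\bar V=\bar V_0\leq\bar V_1\leq\cdots\leq\ell(\xi_0)$. Finally, we set $t_0=+\infty$ and $t_j=1/(\pi m_j)$ for $j\geq 1$, and we define the step function
$$
\xi^*(t)=\bar\xi_j\qquad\text{for }t_{j+1}\leq t<t_j,\quad j\geq0 .
$$

\subsection{Main result}

\begin{theorem}\label{thm3}
For the systems \eqref{KG} and \eqref{WG}, under \ref{H2} and \ref{H3}, we have
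\begin{equation}\label{main}
V_T(y_0)=T\bar V+\frac{\log T}{\pi}\sum_{j\geq1}\frac{\bar V_j-\bar V_{j-1}}{m_j}+\mathrm{o}(\log T)
\end{equation}
as $T\to+\infty$, and the optimal trajectory satisfies
\begin{equation}\label{cascade}
\int_0^T\Big\Vert\xi_T(t)-\xi^*\Big(\frac t{\log T}\Big)\Big\Vert^2dt=\mathrm{o}(\log T).
\end{equation}
\end{theorem}

For the Klein--Gordon equation, \eqref{main} reads
$$
V_T(y_0)=T\bar V+\frac{\bar V_1-\bar V}{\pi m_1}\log T+\mathrm{o}(\log T).
$$
In the sense of \eqref{cascade}, the optimal trajectory first moves to $\bar\xi_1$, the best equilibrium that it can reach without radiating. It stays there until time $\log T/(\pi m_1)$, and only then joins the turnpike.

In a waveguide, it goes through $\dots,\bar\xi_3,\bar\xi_2,\bar\xi_1,\bar\xi$, and the $j$th mode is released at time $\log T/(\pi m_j)$. These times do not depend on the control region, the obstacle, the weights or the target. In particular, the obstacle may be trapping.

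\begin{remark}
The coefficient of $\log T$ in \eqref{main} is positive unless $\xi_0-\bar\xi$ belongs to all the spaces $\E_j$. Moreover, for fixed $\xi_0$ and for $\xi_d$ outside a countable union of proper closed affine subspaces, $\bar V_j>\bar V_{j-1}$ whenever $m_j<+\infty$. A waveguide then has infinitely many distinct intermediate turnpikes.

Indeed, $\bar\xi_j-\bar\xi_{j-1}$ is the projection of $\xi_0-\xi_d$ onto $\E_{j-1}\cap\E_j^\perp$, so it suffices to check that $\E_j\neq\E_{j-1}$. As in the proof of Lemma \ref{lem_upper} below, one can choose a static control with $u_i=0$ for $i<j$ and $u_j=\mathbf 1_\cO$. The corresponding equilibrium has $w_i=0$ for $i<j$, and $w_j>0$ in $\Omega$ by the maximum principle.
\end{remark}

\begin{remark}
Some restriction on $y_0$ is unavoidable. Suppose that $V_T(y_0)=T\bar V+\mathrm{O}(\log T)$ for all $y_0\in X$. By Lemma \ref{lem_red} and the uniform boundedness principle, the function $S_T$ of \eqref{defST} satisfies $S_T(z)\leq C\Vert z\Vert_X^2\log T$. For a fixed large $T$, the norm of any state can then be halved at some time in $[T/2,T]$. Iterating gives a finite infinite-horizon cost for every state, so $(A,B)$ is exponentially stabilizable.

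On the other hand, $\sqrt{S_T}$ is a seminorm. Hence \eqref{main} is unchanged if one adds to $y_0$ a state $z$ with $\sup_TS_T(z)<+\infty$, for instance smooth data compactly supported in the control region.
\end{remark}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}

We first reduce the problem to a stabilization problem. We then compare the latter with a discounted problem, which can be solved explicitly for a scalar control.

\subsection{Preliminary}

The letter $C$ denotes constants that do not depend on $T$ or $\eps$, and $\hat f$ is the Laplace transform of $f$. We use the Paley--Wiener theorem for Hilbert space valued functions (see \cite{RR}). It states that the Laplace transform is an isometry from $L^2((0,+\infty),e^{-2\eps t}dt)$ onto the Hardy space $H^2(\Re s>\eps)$, whose squared norm is $\frac1{2\pi}\int_\R\Vert\hat f(\eps+i\omega)\Vert^2d\omega$.

Setting
$$
G(s)v=\big((s-A)^{-1}Bv,\,v\big)\in Z ,
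$$
we have $\E=G(0)U$. The trajectory $\eta$ starting at $0$ with control $v$ satisfies $\hat\eta=G\hat v$.

We write $\zeta_0=(z_0,v_0)=\xi_0-\bar\xi$. A pair $\xi$ is a trajectory starting at $y_0$ if and only if $\zeta=(z,v)=\xi-\bar\xi$ is a trajectory starting at $z_0$. By \eqref{KKT}, $\langle\bar\xi-\xi_d,\zeta\rangle=\frac d{dt}\langle\bar\lambda,z\rangle_X$, so that
\begin{equation}\label{rot}
C_T(u)=T\bar V+\frac12\int_0^T\Vert\zeta\Vert^2dt+\langle\bar\lambda,z(T)-z_0\rangle_X .
\end{equation}
Since $e^{tA}$ is unitary, the Duhamel formula gives, for every interval $I$ of length $1$,
\begin{equation}\label{trace}
\sup_{t\in I}\Vert z(t)\Vert_X^2\leq C\int_I\Vert\zeta\Vert^2dt .
\end{equation}
Minimizing over the trajectories starting at $z_0$, we define
\begin{equation}\label{defST}
S_T=S_T(z_0)=\min\frac12\int_0^T\Vert\zeta\Vert^2dt,\qquad S^\eps=\min\frac12\int_0^{+\infty}e^{-2\eps t}\Vert\zeta\Vert^2dt .
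\end{equation}
The next two lemmas do not use \ref{H2}.

\begin{lemma}\label{lem_red}
For $T>1$, we have $S_{T-1}-C\leq V_T(y_0)-T\bar V\leq S_{T+1}+C$. If $S_T$ is bounded, then $S_f(y_0)$ and $\mu$ are finite and \eqref{classical} holds.
\end{lemma}

\begin{proof}
By \eqref{trace}, $|\langle\bar\lambda,z(T)\rangle_X|\leq C+\frac12\int_I\Vert\zeta\Vert^2dt$ for $I=[T-1,T]$ and for $I=[T,T+1]$. In \eqref{rot}, the first choice gives the lower bound. The second one, applied to the minimizer of $S_{T+1}$, gives the upper bound.

Let $\zeta^T=(z^T,v^T)$ be the minimizer of $S_T$. Every trajectory starting at $z_0$ is $\zeta^T+\eta$, where $\eta$ starts at $0$. By optimality, $\eta$ is orthogonal to $\zeta^T$ in $L^2((0,T),Z)$. Hence \eqref{rot} yields
$$
V_T(y_0)-T\bar V=S_T+\langle\bar\lambda,z^T(T)-z_0\rangle_X+\mu_T,\qquad\mu_T=V_T(\bar y)-T\bar V .
$$
The function $\mu_T$ is nonincreasing, because one may begin by waiting at $\bar\xi$. It is bounded below by the first part of the lemma, and so it converges.

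Assume that the nondecreasing function $S_T$ is bounded. Then $\Vert z^T(T)\Vert_X^2\leq C(S_T-S_{T-1})\to0$ by \eqref{trace}. Moreover, any weak limit point of $\mathbf 1_{[0,T]}\zeta^T$ in $L^2$ is a trajectory starting at $z_0$, so $S_f(y_0)\leq\lim S_T$. The converse inequality is obvious.
\end{proof}

\subsection{Comparison with the discounted problem}

\begin{lemma}\label{lem_abel}
Let $q=\Vert Q\Vert\,\Vert Q^{-1}\Vert\geq1$. For every $T>0$,
$$
S^{q/T}\leq S_T\leq S^{1/(2T)}+e\big(S^{1/(2T)}-S^{1/T}\big).
$$
\end{lemma}

\begin{proof}
Since $(1-x)(1-ex)\leq0$ for $1/e\leq x\leq1$, we have
$$
\mathbf 1_{[0,T]}(t)+e\,e^{-2t/T}\leq(1+e)\,e^{-t/T}\qquad\forall t\geq0 .
$$
We integrate this inequality against $\frac12\Vert\zeta\Vert^2$, where $\zeta$ is the minimizer of $S^{1/(2T)}$. This gives $S_T+eS^{1/T}\leq(1+e)S^{1/(2T)}$.

Now let $\zeta$ be the minimizer of $S_T$. Choose $t^*\in[T/2,T]$ such that $\Vert z(t^*)\Vert_Q^2\leq\frac2T\int_{T/2}^T\Vert\zeta\Vert^2dt$, and replace the control by $0$ after $t^*$. The new state satisfies $\Vert z(t)\Vert_Q^2\leq q\Vert z(t^*)\Vert_Q^2$ for $t\geq t^*$. Since $\int_{t^*}^{+\infty}e^{-2qt/T}dt\leq\frac T{2q}e^{-q}$, we get
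$$
2S^{q/T}\leq\int_0^{T/2}\Vert\zeta\Vert^2dt+2e^{-q}\int_{T/2}^T\Vert\zeta\Vert^2dt\leq2S_T .
$$
\end{proof}

By the spectral theorem,
\begin{equation}\label{poisson}
\Vert(\eps+i\omega-A)^{-1}b\Vert_X^2=\int_\R\frac{d\nu(x)}{\eps^2+(\omega-x)^2}.
\end{equation}
It follows that, for $T\geq2$ and $K\geq1$,
\begin{equation}\label{slow}
0\leq\tau(T)\leq C\log T,\qquad\tau(T)\leq\tau(KT)\leq\tau(T)+C\log K .
\end{equation}

\begin{lemma}\label{lem_szego}
If $\dim U=1$, then $S^\eps=\frac12\Vert\zeta_0\Vert^2\tau(1/\eps)+\mathrm{O}(1)$ as $\eps\to0^+$.
\end{lemma}

\begin{proof}
We may assume that $\zeta_0\neq0$. Then $v_0\neq0$, because $\zeta_0=G(0)v_0$. Set $\Phi(s)=G(s)v_0$ and $g=\Vert\Phi\Vert^2$. The function $\omega\mapsto g(\eps+i\omega)$ is even, bounded, and bounded below by $\Vert v_0\Vert_R^2$.

Let $D_\eps$ be the outer function on $\Re s>\eps$ that is positive on the real axis and satisfies $|D_\eps|^2=g$ on the boundary (see \cite[Chapter II]{Garnett}). Both $D_\eps$ and $1/D_\eps$ are bounded and holomorphic, and
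\begin{equation}\label{outer}
\log\frac{D_\eps(2\eps)^2}{g(0)}=\frac1\pi\int_\R\frac{\eps}{\eps^2+\omega^2}\log\frac{g(\eps+i\omega)}{g(0)}\,d\omega .
\end{equation}

The trajectories starting at $z_0$ with finite discounted cost are $\zeta=\zeta_0-\eta$, where $\hat\eta=\hat\alpha\,\Phi$ and $\alpha$ is any real function in $L^2(e^{-2\eps t}dt)$. The relation $\hat\beta=D_\eps\hat\alpha$ defines a bijection $\alpha\mapsto\beta$ of this space. We have
$$
\int_0^{+\infty}e^{-2\eps t}\Vert\eta\Vert^2dt=\int_0^{+\infty}e^{-2\eps t}\beta^2dt,\qquad
\int_0^{+\infty}e^{-2\eps t}\langle\zeta_0,\eta\rangle\,dt=c_\eps\hat\beta(2\eps),
$$
where $c_\eps=\langle\Phi(0),\Phi(2\eps)\rangle/D_\eps(2\eps)$. Therefore
\begin{equation}\label{Seps}
2S^\eps=\min_\beta\int_0^{+\infty}e^{-2\eps t}\big(g(0)-2c_\eps\beta+\beta^2\big)dt=\frac{g(0)-c_\eps^2}{2\eps}.
\end{equation}

It remains to expand $c_\eps$. The function $\Phi$ is holomorphic in the disk $|s|<m$, so $\langle\Phi(0),\Phi(2\eps)\rangle=g(0)(1+\mathrm{O}(\eps))$. For $|\omega|\leq m/2$, smoothness and evenness show that the logarithm in the integral \eqref{outer} is $\mathrm{O}(\eps+\omega^2)$. This range contributes $\mathrm{O}(\eps)$. For $|\omega|\geq m/2$, that logarithm differs from $\log(1+\Vert(\eps+i\omega-A)^{-1}b\Vert_X^2)$ by a uniformly bounded quantity, and $(\eps^2+\omega^2)^{-1}=\omega^{-2}(1+\mathrm{O}(\eps^2))$. Using \eqref{slow}, we obtain
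$$
c_\eps^2=g(0)\exp\big(-2\eps\,\tau(1/\eps)+\mathrm{O}(\eps)\big).
$$
The lemma follows from \eqref{Seps}, since $\eps\,\tau(1/\eps)^2\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

If $\dim U=1$, Lemmas \ref{lem_abel} and \ref{lem_szego} together with \eqref{slow} give $S_T=\frac12\Vert\zeta_0\Vert^2\tau(T)+\mathrm{O}(1)$. For a general $U$, restricting the controls to $\R v_0$ gives $0\leq S_T\leq\frac12\Vert\zeta_0\Vert^2\tau(T)+C$. By \eqref{pyth}, $\frac12\Vert\zeta_0\Vert^2=\ell(\xi_0)-\bar V$. Hence \eqref{bounds} and \eqref{scalar} follow from Lemma \ref{lem_red} and \eqref{slow}.

For $\eps=1/T$, the right-hand side of \eqref{poisson} is $\pi T$ times the Poisson integral of $\nu$. By Fatou's theorem, this Poisson integral converges for almost every $\omega$ to the finite density of the absolutely continuous part of $\nu$. Consider the logarithm in \eqref{deftau} divided by $\log T$. It is uniformly bounded, and its upper limit is at most $1$ almost everywhere. It tends to $1$ almost everywhere on $\Sigma_b$, and to $0$ outside $\Sigma$. Fatou's lemma, applied from above and from below, gives \eqref{limtau}. \qed

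\subsection{Proof of Theorem \ref{thm2}}

We have $\Vert(\eps+i\omega-A)^{-1}b\Vert_X\leq\Vert b\Vert_X/\dist(\omega,\Sigma)$. Under \eqref{BC}, the delay $\tau$ is therefore bounded. So is $S_T$, and (i) follows from Lemma \ref{lem_red}.

To prove (ii), we construct a vector whose spectral measure charges $\Sigma$ at all scales. For an interval $I\subset[0,+\infty)$, let $E_I$ be the spectral projector of $-iA$ on $I\cup(-I)$. It preserves the real space $X$. For $n\geq0$, set $\delta_n=81^{-n}$, and let $\mathcal I_n$ be the family of the intervals $I=[k\delta_n,(k+1)\delta_n)$, $k\geq 0$, such that $E_I\neq0$. For $I\in\mathcal I_n$, set $a_I=\delta_n^{3/4}/(1+\lfloor\inf I\rfloor)$. Then
\begin{equation}\label{tree}
\sum_{I'\in\mathcal I_{n+p},\ I'\subset I}a_{I'}^2\leq9^{-p}a_I^2\qquad\forall p\geq0 .
\end{equation}
We define by induction $b_n=\sum_{I\in\mathcal I_n}a_Ix_I$. Here $x_I\in X$ is a unit vector in the range of $E_I$, whose sign is chosen so that $\langle b_0+\dots+b_{n-1},x_I\rangle_X\geq0$. By \eqref{tree}, the series $b_*=\sum_nb_n$ converges in $X$, and
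$$
\langle b_*,x_I\rangle_X\geq a_I-\sum_{p\geq1}3^{-p}a_I=\frac{a_I}2 .
$$
The spectral measure $\nu_*$ of the real vector $b_*$ is even, and thus $\nu_*(I)\geq a_I^2/8$.

Let $\omega>0$ satisfy $\dist(\omega,\Sigma)<\delta_n$. Then $(\omega-\delta_n,\omega+\delta_n)$ meets some $I\in\mathcal I_n$, whence
$$
\int_\R\frac{d\nu_*(x)}{(\omega-x)^2}\geq\frac{\nu_*(I)}{4\delta_n^2}\geq\frac{\delta_n^{-1/2}}{32(2+\omega)^2}.
$$
Taking $n$ as large as possible, we find that, for every $\omega>0$,
$$
\log\Big(1+\int_\R\frac{d\nu_*(x)}{(\omega-x)^2}\Big)\geq\frac12\log^+\frac1{\dist(\omega,\Sigma)}-2\log(2+\omega)-C .
$$
Take $U=\R$ and $Bu=ub_*$. If $\xi_0\neq\bar\xi$, then $b$ is a nonzero multiple of $b_*$. If \eqref{BC} fails, monotone convergence in \eqref{poisson} and \eqref{deftau} shows that $\tau(T)\to+\infty$. We conclude by \eqref{scalar}. \qed

\section{Proof of Theorem \ref{thm3}}

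Throughout this section, $L=\log T\geq1$ and $\eps=1/T$. The \emph{rescaling} of a trajectory $\zeta$ on $[0,T]$ is the function
$$
\zeta^\flat(t)=\mathbf 1_{[0,T/L]}(t)\,\zeta(Lt),\qquad\text{so that}\qquad\int_0^T\Vert\zeta\Vert^2dt=L\,\Vert\zeta^\flat\Vert_{L^2(0,+\infty)}^2 .
$$
We show that, in rescaled time, the $j$th mode can be released at any time after $t_j$, and not before.

\subsection{An explicit transition}

\begin{lemma}\label{lem_upper}
Let $j\geq1$, $\zeta^\circ=(z^\circ,v^\circ)\in\E_{j-1}$ and $0<a<m_j$. For every $T$ there is a trajectory $\zeta$ starting at $z^\circ$ such that
$$
\int_0^T\big\Vert\zeta(t)-\mathbf 1_{[0,L/(\pi a)]}(t)\,\zeta^\circ\big\Vert^2dt\leq CL^{1/3}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: keeping the first $j-1$ modes from radiating.}
Write $z^\circ=(w,0)$. In the case \eqref{WG}, the eigenfunctions $\phi_i$ are analytic in the connected set $\Omega'$, so their restrictions to $\cO'$ are linearly independent. Hence there are $\psi_i\in L^2(\cO')$ such that $\int_{\cO'}\psi_i\phi_k=\delta_{ik}$ for $i,k<j$. We set $v'=\sum_{i<j}w_i\otimes\psi_i$. In the case \eqref{KG}, we set $v'=0$ if $j=1$ and $v'=w$ otherwise. In both cases $v'\in U$, because $\zeta^\circ\in\E_{j-1}$. We define
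$$
\Phi(s)=(1+s)^{-2}\,G(s)(v^\circ+s^2v'),\qquad\text{so that}\qquad\Phi(0)=\zeta^\circ .
$$

For $i<j$, the $i$th mode of $v^\circ+s^2v'$ is $(s^2+m_i^2-\Delta)w_i$. The $i$th mode of $(s-A)^{-1}B(v^\circ+s^2v')$ is therefore the polynomial $(w_i,sw_i)$. On the remaining modes, the spectrum of $A$ is contained in $\{i\omega\mid|\omega|\geq m_j\}$. Fixing $a'\in(a,m_j)$, we see that $\Phi$ extends holomorphically to a neighborhood of the segment $[-ia',ia']$. Moreover, \eqref{poisson} gives $\int_\R\Vert(\eps+i\omega-A)^{-1}x\Vert_X^2\,d\omega=\pi T\Vert x\Vert_X^2$ for every $x\in X$, whence
\begin{equation}\label{high}
\int_{|\omega|\geq a'}\frac{\Vert\Phi(\eps+i\omega)\Vert^2}{\omega^2}\,d\omega\leq CT .
\end{equation}

\emph{Step 2: filtering the other modes.}
For $\Re s>0$, let
$$
\Theta(s)=\exp\Big(-\frac L\pi\arctan\frac sa\Big).
$$
The function $\frac2\pi\Re\arctan(s/a)$ is the Poisson integral of the indicator function of $\{|\omega|>a\}$. It lies in $[0,1]$, and it is at least $1-C\eps$ at $s=\eps+i\omega$ when $|\omega|\geq a'$. Thus
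\begin{equation}\label{atten}
|\Theta|\leq1,\qquad|\Theta(\eps+i\omega)|^2\leq C/T\quad\text{for }|\omega|\geq a' .
\end{equation}
The exponential is $1$-Lipschitz on the left half-plane, and $\arctan s=s+\mathrm{O}(s^3)$ near $0$. Hence we also have
\begin{equation}\label{airy}
\big|\Theta(s)-e^{-Ls/(\pi a)}\big|\leq C\min(1,L|s|^3)\qquad\text{for }\Re s>0 .
\end{equation}

By the Paley--Wiener theorem, $s^{-1}(1+s)^{-2}\Theta(s)(v^\circ+s^2v')$ is the Laplace transform of a real control. Let $\eta$ be the corresponding trajectory starting at $0$, and let $\zeta=\zeta^\circ-\eta$. The Laplace transform of $\zeta-\mathbf 1_{[0,L/(\pi a)]}\zeta^\circ$ is
$$
\frac{e^{-Ls/(\pi a)}\Phi(0)-\Theta(s)\Phi(s)}s .
$$
We integrate its squared norm along the line $s=\eps+i\omega$. The range $|\omega|\geq a'$ contributes $\mathrm{O}(1)$, by \eqref{high} and \eqref{atten}. For $|\omega|\leq a'$, we have $\Vert\Phi(s)-\Phi(0)\Vert\leq C|s|$. By \eqref{airy}, the integrand is then at most
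$$
C+C\min(|s|^{-2},L^2|s|^4)\leq C+C\min(\omega^{-2},L^{2/3}),
$$
and this range contributes $\mathrm{O}(L^{1/3})$. The lemma follows, since $e^{-2\eps t}\geq e^{-2}$ on $[0,T]$.
\end{proof}

\subsection{No mode can be released earlier}

\begin{lemma}\label{lem_lower}
Let $\zeta_T=(z_T,v_T)$ be trajectories starting at $z_0$, such that $\zeta_T^\flat$ converges weakly in $L^2((0,+\infty),Z)$ to $\zeta_\infty$ along a sequence $T\to+\infty$. Then, for every $j\geq0$,
$$
\zeta_\infty(t)\in\zeta_0+\E_j\qquad\text{for almost every }t\in(0,t_j).
$$
\end{lemma}

\begin{proof}
On $(0,T/L)$ we have $\frac1L\frac d{dt}A^{-1}z_T^\flat=z_T^\flat+A^{-1}Bv_T^\flat$. The left-hand side tends to $0$ in the sense of distributions. Hence $\zeta_\infty(t)\in\E$ almost everywhere, which is the case $j=0$.

Now fix $j\geq1$ with $m_j<+\infty$. The sequence $(t_j)$ is nonincreasing. It is thus enough to prove that the $j$th mode of the displacement of $\zeta_\infty(t)-\zeta_0$ vanishes outside $\cO$, for almost every $t<t_j$.

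Let $\chi\in C^\infty(\R^d)$ vanish near $\overline\cO\cup(\R^d\setminus\Omega)$ and be equal to $1$ outside a ball $\mathcal B=\{|x|<\rho\}$. For $\eta\in Z$ with displacement $w$, we set
$$
\Gamma\eta=-2\nabla\chi\cdot\nabla w_j-w_j\Delta\chi .
$$
The map $\Gamma:Z\to L^2(\mathcal B)$ is bounded. Let $k(s)=\sqrt{s^2+m_j^2}$, with the principal square root. It is holomorphic, with positive real part, for $\Re s>0$ and near $s=0$. If $\eta\in G(s)U$, then $W=\chi w_j\in H^1(\R^d)$ satisfies
\begin{equation}\label{helm}
(k(s)^2-\Delta)W=\Gamma\eta\qquad\text{in }\R^d .
\end{equation}
We define the far-field operator $\F(s):Z\to L^2(\mathbb S^{d-1})$ by
$$
(\F(s)\eta)(\theta)=\int_{\mathcal B}e^{k(s)(\theta\cdot x-\rho)}\,\Gamma\eta(x)\,dx ,
$$
where $\mathbb S^0=\{\pm1\}$. It is holomorphic and uniformly bounded for $\Re s>0$, and norm continuous at $s=0$.

\medskip
\emph{Step 1: if $\eta\in\E$ and $\F(0)\eta=0$, then $w_j=0$ outside $\cO$.}
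By \eqref{helm}, $W=\mathcal K*\Gamma\eta$, where $\mathcal K$ is the decaying fundamental solution of $m_j^2-\Delta$. Fix $x_0$ with $|x_0|>\rho$. We claim that $\mathcal K(x_0-\cdot)$ belongs to the closed span, in $L^2(\mathcal B)$, of the functions $e^{m_j\theta\cdot x}$.

For $d=1$, it is a multiple of one of them. For $d\geq2$, it solves the homogeneous equation in a ball larger than $\mathcal B$. By separation of variables, it is the sum in $L^2(\mathcal B)$ of functions $|x|^{1-d/2}I_{n+d/2-1}(m_j|x|)Y_n(x/|x|)$. Here $Y_n$ is a spherical harmonic of degree $n$, and $I_{n+d/2-1}$ is the modified Bessel function. By the Funk--Hecke formula, each of these functions is a multiple of $\int_{\mathbb S^{d-1}}e^{m_j\theta\cdot x}Y_n(\theta)\,d\theta$. This proves the claim.

Since $\F(0)\eta=0$, we get $W(x_0)=0$. Thus $w_j=0$ for $|x|>\rho$. Now $w_j$ is analytic in $\Omega\setminus\overline\cO$, and so it vanishes there by \ref{H3}.

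\medskip
\emph{Step 2: the far field is small above the cutoff frequency.}
Let $J=\{\omega_1\leq|\omega|\leq\omega_2\}$, with $m_j<\omega_1<\omega_2$. We claim that
\begin{equation}\label{rad}
\Vert\F(s)\eta\Vert_{L^2}\leq C\sqrt\eps\,\Vert\eta\Vert\qquad\text{for }s=\eps+i\omega,\ \omega\in J,\ \eta\in G(s)U,
\end{equation}
with $C$ depending on $J$. Let $r_0=(\omega^2-m_j^2)^{1/2}$. For $r\in[r_0,r_0+\eps]$ we have $k(s)=\pm ir+\mathrm{O}(\eps)$, where $\pm$ is the sign of $\omega$. In particular, $k(s)^2+r^2=\mathrm{O}(\eps)$. Let $\check W$ be the Fourier transform of $W$, with the sign $+$ in the exponential. By \eqref{helm}, for almost every $(r,\theta)$,
$$
|(\F(s)\eta)(\theta)|\leq\Big|\int_{\mathcal B}e^{\pm ir\theta\cdot x}\,\Gamma\eta\,dx\Big|+C\eps\Vert\eta\Vert\leq C\eps\big(|\check W(\pm r\theta)|+\Vert\eta\Vert\big).
$$
We square, integrate over $\theta$, and average over $r\in[r_0,r_0+\eps]$. Since $r_0$ is bounded below on $J$, the Plancherel theorem gives
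$$
\Vert\F(s)\eta\Vert_{L^2}^2\leq C\eps\Vert W\Vert_{L^2}^2+C\eps^2\Vert\eta\Vert^2,
$$
and \eqref{rad} follows.

\medskip
\emph{Step 3: extension to infinite time.}
Weakly convergent sequences are bounded, so $\int_0^T\Vert\zeta_T\Vert^2dt\leq CL$. Choose $t^*\in[T/2,T]$ such that $\Vert z_T(t^*)\Vert_X^2\leq CL/T$. Let $\tilde\zeta_T$ be the trajectory on $[0,+\infty)$ obtained by replacing $v_T$ by $0$ after $t^*$. By conservation of energy, the functions $\gamma_T(t)=e^{-\eps Lt}\tilde\zeta_T(Lt)$ are bounded in $L^2(0,+\infty)$. As $\eps L\to0$, they converge weakly to $\zeta_\infty$.

The trajectory $\eta_T=\tilde\zeta_T-\zeta_0$ starts at $0$. For $\Re p\geq0$, we set
$$
M_T(p)=\frac p{1+p}\,\frac1L\,\hat\eta_T\Big(\eps+\frac pL\Big)=\frac p{1+p}\Big(\hat\gamma_T(p)-\frac{\zeta_0}{p+\eps L}\Big).
$$
The first expression shows that $M_T(p)\in G(\eps+p/L)U$. The second one shows that $M_T$ is bounded in $H^2(\Re p>0)$, because $|p|\leq|p+\eps L|$. It also shows that, for each $p$ with $\Re p>0$, the vector $M_T(p)$ converges weakly to
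$$
M(p)=\frac p{1+p}\Big(\hat\zeta_\infty(p)-\frac{\zeta_0}p\Big).
$$

\emph{Step 4: attenuation implies delay.}
For $\Re s>0$, let
$$
h(s)=\frac1\pi\int_J\frac{d\omega}{s-i\omega}=\frac1\pi\int_J\frac{s\,d\omega}{s^2+\omega^2}.
$$
Its real part is the Poisson integral of $\mathbf 1_J$, and $h(s)=2\kappa(J)s+\mathrm{O}(s^3)$ as $s\to0$. We define
$$
\Psi_T(p)=\exp\Big(\frac L2h\Big(\frac pL\Big)\Big)\,\F\Big(\eps+\frac pL\Big)M_T(p).
$$
For each $T$, the first two factors are bounded and holomorphic, so $\Psi_T\in H^2(\Re p>0)$. At almost every boundary point $p=iL\omega$, the modulus of the first factor is $\eps^{-1/2}$ if $\omega\in J$, and $1$ otherwise. By \eqref{rad}, $\Vert\Psi_T\Vert_{L^2(\mathbb S^{d-1})}\leq C\Vert M_T\Vert$ almost everywhere on the imaginary axis. Hence $\Psi_T$ is bounded in $H^2$, uniformly in $T$.

For each $p$, the vector $\Psi_T(p)$ converges weakly to $e^{\kappa(J)p}\F(0)M(p)$. This limit therefore belongs to $H^2$. By the Paley--Wiener theorem, $\F(0)M$ is the Laplace transform of a function $f$ that vanishes on $(0,\kappa(J))$. Multiplying by $1+1/p$ and inverting the Laplace transform, we obtain
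$$
\F(0)\big(\zeta_\infty(t)-\zeta_0\big)=f(t)+\int_0^tf(t')\,dt'=0\qquad\text{for almost every }t<\kappa(J).
$$
As $\omega_1\to m_j$ and $\omega_2\to+\infty$, we have $\kappa(J)\to1/(\pi m_j)=t_j$. We conclude by Step 1.
\end{proof}

\subsection{End of the proof}

Let $\zeta^*=\xi^*-\bar\xi$. By \eqref{pyth} and \eqref{staticj}, $\bar\xi_j-\bar\xi$ is the element of minimal norm of $\zeta_0+\E_j$. It is thus orthogonal to $\E_j$, and $\frac12\Vert\bar\xi_j-\bar\xi\Vert^2=\bar V_j-\bar V$. Consequently,
\begin{equation}\label{normstar}
\frac12\Vert\zeta^*\Vert_{L^2}^2=\sum_{j\geq1}(t_j-t_{j+1})(\bar V_j-\bar V)=\sum_{j\geq1}t_j(\bar V_j-\bar V_{j-1}).
\end{equation}

\emph{Upper bound.} Fix $n\geq1$ and numbers $a_j\in(0,m_j)$ for $j\leq n+1$. We write
$$
\zeta_0=\sum_{j=1}^n(\bar\xi_j-\bar\xi_{j-1})+(\xi_0-\bar\xi_n),\qquad\bar\xi_j-\bar\xi_{j-1}\in\E_{j-1},\quad\xi_0-\bar\xi_n\in\E_n .
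$$
We apply Lemma \ref{lem_upper} to each term and add the resulting trajectories. This gives trajectories starting at $z_0$ whose rescalings converge in $L^2$ to
$$
\sum_{j=1}^n\mathbf 1_{[0,1/(\pi a_j)]}(\bar\xi_j-\bar\xi_{j-1})+\mathbf 1_{[0,1/(\pi a_{n+1})]}(\xi_0-\bar\xi_n).
$$
When $a_j\to m_j$, this function tends in $L^2$ to the function equal to $\zeta_0$ on $(0,t_{n+1})$ and to $\zeta^*$ elsewhere. The latter tends to $\zeta^*$ as $n\to+\infty$. By Lemma \ref{lem_red},
\begin{equation}\label{limsup}
\limsup_{T\to+\infty}\frac{V_T(y_0)-T\bar V}L=\limsup_{T\to+\infty}\frac{S_T}L\leq\frac12\Vert\zeta^*\Vert_{L^2}^2 .
\end{equation}

\emph{Lower bound and convergence.} Let $\zeta_T=\xi_T-\bar\xi$. By \eqref{rot} and \eqref{trace},
\begin{equation}\label{compare}
\Big|\frac{V_T(y_0)-T\bar V}L-\frac12\Vert\zeta_T^\flat\Vert_{L^2}^2\Big|\leq\frac C{\sqrt L}\big(1+\Vert\zeta_T^\flat\Vert_{L^2}\big).
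\end{equation}
With \eqref{limsup}, this shows that $\limsup\Vert\zeta_T^\flat\Vert_{L^2}\leq\Vert\zeta^*\Vert_{L^2}$. Let $\zeta_\infty$ be a weak limit point of $\zeta_T^\flat$ as $T\to+\infty$. By Lemma \ref{lem_lower}, for almost every $t\in(t_{j+1},t_j)$, the vector $\zeta_\infty(t)-\zeta^*(t)$ belongs to $\E_j$. It is therefore orthogonal to $\zeta^*(t)$, and
$$
\Vert\zeta^*\Vert_{L^2}^2+\Vert\zeta_\infty-\zeta^*\Vert_{L^2}^2=\Vert\zeta_\infty\Vert_{L^2}^2\leq\limsup\Vert\zeta_T^\flat\Vert_{L^2}^2\leq\Vert\zeta^*\Vert_{L^2}^2 .
$$
Thus $\zeta^*$ is the only weak limit point, and the norms converge. Hence $\zeta_T^\flat\to\zeta^*$ strongly in $L^2$, which gives \eqref{cascade}. Finally, \eqref{main} follows from \eqref{compare} and \eqref{normstar}. \qed

\section{An additional result for fixed final states}

Let $V_T(y_0,y_0)$ be the minimum of $C_T(u)$ under the constraints $y(0)=y(T)=y_0$. This problem is feasible by \ref{H2}. For an exactly controllable group, its leading term is again $T\bar V$ (see \cite[Theorem 1]{ATZ}). For the models of Section \ref{sec_waves}, the leading term is given by the most constrained of the static problems. We set
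$$
\E_\infty=\bigcap_{j\geq0}\E_j,\qquad\bar V_\infty=\min\{\ell(\xi)\ \mid\ \xi\in\xi_0+\E_\infty\},
$$
so that $\bar V_\infty=\bar V_1$ for the Klein--Gordon equation.

\begin{proposition}
Under the assumptions of Theorem \ref{thm3}, there exists $C>0$ such that
$$
T\bar V_\infty\leq V_T(y_0,y_0)\leq T\bar V_\infty+C\qquad\forall T\geq2 .
$$
\end{proposition}

\begin{proof}
If $\xi$ is admissible, then $\xi-\xi_0$ is a trajectory from $0$ to $0$. Integrating \eqref{syst}, we see that its mean value over $[0,T]$ is an equilibrium. By finite speed of propagation, the displacement of this equilibrium has bounded support. By analyticity and \ref{H3}, all its modes vanish outside $\cO$. The mean value of $\xi$ thus lies in $\xi_0+\E_\infty$, and Jensen's inequality gives the lower bound.

Conversely, let $((w,0),v)\in\E_\infty$ be such that $\xi_0+((w,0),v)$ realizes $\bar V_\infty$. Then $w$ vanishes outside the control region. This is the definition of $\E_\infty$ in the case \eqref{KG}. In the case \eqref{WG}, $w$ vanishes outside $\cO\times\Omega'$ and is analytic in $\Omega\times(\Omega'\setminus\overline{\cO'})$, so it also vanishes on the latter set.

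Let $\alpha$ be a smooth function, equal to $0$ near $0$ and $T$ and to $1$ on $[1,T-1]$, and bounded in $C^2$ independently of $T$. Adding $\alpha v+\ddot\alpha w$ to the control $u_0$ adds $\alpha w$ to the displacement. The resulting trajectory is admissible, and its cost is $T\bar V_\infty+\mathrm{O}(1)$.
\end{proof}

We have $\bar V_\infty>\bar V$ if and only if $\xi_0-\bar\xi\notin\E_\infty$. Hence the logarithmic term in \eqref{main} is present exactly when the constraint of returning to $y_0$ changes the leading term.

\section{Conclusion}

Consider a conservative system with invertible generator, bounded control operator and coercive cost, started at an equilibrium, with free final state. The leading term of the value function is always $T\bar V$, and the second term is at most logarithmic. The constant second term of \cite{ATZ,EKPZ} persists for all control operators exactly under the Beurling--Carleson condition. For the radiating systems \eqref{KG} and \eqref{WG}, the forward stabilization problem generically has infinite value. Its place in the expansion is taken by the static problems \eqref{staticj}. Three questions are left open.

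\paragraph{The remainder.}
For distributed controls we have only obtained a remainder $\mathrm{o}(\log T)$. The cubic term in the filter of Lemma \ref{lem_upper} suggests that the optimal transitions are Airy fronts of width $(\log T)^{1/3}$. We have not proved this.

\paragraph{Other control operators.}
The bound \eqref{bounds} holds for every bounded $B$, but our matching lower bounds concern scalar controls and the models of Section \ref{sec_waves}. We do not know how generally the coefficient of $\log T$ is described by a nested family of subspaces of $\E$. Boundary controls, and control regions of a waveguide that are not products, are the first cases to examine.

\paragraph{Zero in the spectrum.}
The delay $\log T/(\pi m)$ blows up as $m\to0$. For the wave equation in $\R^d$, the multiplier $\bar\lambda$ may fail to exist, and none of the above results applies.

\begin{thebibliography}{99}

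\bibitem{ATZ} V. A\v{s}kovi\'c, E. Tr\'elat, H. Zidani, \emph{Linear quadratic optimal control turnpike in finite and infinite dimension: two-term expansion of the value function}, Systems Control Lett. (2024), arXiv:2312.15938.

\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}, Van Nostrand, 1945.

\bibitem{Carleson} L. Carleson, \emph{Sets of uniqueness for functions regular in the unit circle}, Acta Math. 87 (1952).

\bibitem{CHC} J. Chen, S. Hara, G. Chen, \emph{Best tracking and regulation performance under control energy constraint}, IEEE Trans. Automat. Control 48 (2003).

\bibitem{DW} A. J. Devaney, E. Wolf, \emph{Radiating and nonradiating classical current distributions and the fields they generate}, Phys. Rev. D 8 (1973).

\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin, E. Zuazua, \emph{The turnpike property and the longtime behavior of the Hamilton--Jacobi--Bellman equation for finite-dimensional LQ control problems}, Math. Control Signals Systems 34 (2022).

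\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{GL} R. Guglielmi, Z. Li, \emph{Necessary conditions for turnpike property for generalized linear-quadratic problems}, arXiv:2403.08958.

\bibitem{HZ} Z.-J. Han, E. Zuazua, \emph{Slow decay and turnpike for infinite-horizon hyperbolic LQ problems}, arXiv:2108.10240.

\bibitem{PZ} A. Porretta, E. Zuazua, \emph{Long time versus steady state optimal control}, SIAM J. Control Optim. 51 (2013).

\bibitem{RR} M. Rosenblum, J. Rovnyak, \emph{Hardy Classes and Operator Theory}, Oxford University Press, 1985.

\bibitem{SY} J. Sun, L. Yuan, \emph{Partial exponential turnpike phenomenon in linear-convex optimal control}, arXiv:2602.07476.

\bibitem{TZZ} E. Tr\'elat, C. Zhang, E. Zuazua, \emph{Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces}, SIAM J. Control Optim. 56 (2018).

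\bibitem{ZT} A. Zuyev, E. Tr\'elat, \emph{Polynomial turnpike property for a class of infinite-dimensional oscillating systems}, arXiv:2603.02067.

\end{thebibliography}

\end{document}
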